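# Simultaneous teaching and following with hidden payoffs: upper and lower tower bounds for consistent learners of known rate

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An opponent is consistent if it learns to best respond when our actions are drawn from one fixed distribution from the first round on. Nothing is assumed about its reaction to other play. We give an algorithm for repeated two-player games that does not know the opponent's payoffs. It earns the mixed Stackelberg value against every consistent opponent with a known polynomial rate, the best response value against every stationary opponent, and the security value against everyone. Each guarantee holds up to a prescribed $\epsilon$ with probability $1-\delta$. The first requires that no best response of the opponent has an exact duplicate and that $\epsilon$ is small enough for the game. In self-play the algorithm almost surely approaches the stage Nash equilibria, outside a vanishing fraction of rounds.

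For fixed $\delta$, rate and game size, the time needed is a tower of exponentials of height $O(\log(1/\epsilon))$. We prove that height $\log_2(1/\epsilon)-O(1)$ is necessary in the worst case, even for teaching alone in $2\times2$ games. With known payoffs and fixed $\epsilon$, the worst-case time is exponential in a power of $1/\delta$. The weaker sequential guarantee of Knobbout and Vreeswijk extends, with known payoffs and in polynomial time, to all games and to mixed teaching.

**Categories and Subject Descriptors:** I.2.11 [Artificial Intelligence]: Distributed Artificial Intelligence

**General Terms:** Algorithms, Theory

**Keywords:** Repeated Games, Teaching, Consistency, Stackelberg Value

## 1. INTRODUCTION

An agent that faces a learner does well to hold a strategy and let the learner adjust. An agent that faces a stationary opponent should do the adjusting itself. Knobbout and Vreeswijk [1] combine these roles. Their algorithm teaches a pure action to opponents that learn at a known polynomial rate, and follows if this fails. In games where the pure teacher value is at least the pure minimax value, it reaches a Nash equilibrium outcome of the repeated game in self-play.

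Among their open problems are teaching mixed actions to consistent opponents, being optimal against both classes simultaneously, and teaching when the opponent's payoffs are hidden. We solve these three problems with one algorithm, up to a prescribed error. The rate must still be known, and the teaching guarantee excludes games in which a best response of the opponent has a duplicate.

The obstacle is that consistency says nothing about experiments. To discover the opponent's payoffs, or even that it is a learner, we must change our play, and a consistent opponent may punish us for that. We show that it has to forgive $s$ rounds of experiments within a time exponential in $s$. Repeating this once per experiment gives a tower of height $O(\log(1/\epsilon))$ for a fixed game size (Proposition 5). We then construct consistent opponents that force a tower of this height on every algorithm (Proposition 7).

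## 2. PREVIOUS WORK

Consistency was defined in [2]. In [3], the authors use a mixed version of Bully inside an algorithm that is safe and is optimal against stationary opponents. AWESOME [4] best responds to stationary opponents and converges in self-play. Guarantees for further classes, such as opponents with bounded memory, appear in [5] and [6].

In [7], the authors show that a slightly perturbed commitment earns almost the Stackelberg value against no-regret learners when the payoffs are known. That argument only needs consistency, so we claim no novelty for teaching a known commitment.

The closest work on hidden payoffs is [8]. Its authors simulate best response queries against a no-regret learner by ever longer blocks of play, at a cost exponential in the number of queries. We borrow this plan. In [9], the authors show that teaching with hidden payoffs is impossible if all one knows is that the regret is sublinear. Calibrated opponents are treated in [10]. An exponential lower bound against fictitious play, in games that grow with $1/\epsilon$, is given in [11].

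The positive results in this line all assume something about the opponent's reaction to changing play. We drop that assumption, and we add following, safety and convergence in self-play. For their narrower classes, the earlier time bounds are better than ours. Our lower bound shows that no such bound extends to consistent opponents.

Several of our tools are familiar. Checking the vertices of conjectured best response regions comes from work on query complexity [12, 13], and we combine it with the shallow-cut ellipsoid method [14]. Our change of measure is a quantitative form of the grain of truth idea [15]. Communicating payoffs through actions is standard for uncoupled dynamics [16], and playing an equilibrium until a test fails follows [4].

## 3. BASIC CONCEPTS

Both players have $n\ge2$ actions, and $\Delta$ is the set of mixed actions. Our payoff is $u$ and the opponent's is $v$. Both lie in $[0,1]$ and are extended bilinearly. In round $s$ we play $a_s$ and the opponent plays $b_s$. Only these actions are observed. We always know $u$, and we call the payoffs *hidden* if we do not know $v$.

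The *gap* of a response $j$ to $x\in\Delta$ is
$$g(x,j)=\max_k v(x,k)-v(x,j).$$
It is convex in $x$. We write $BR(x)=\{j:g(x,j)=0\}$, $V_{BR}(y)=\max_i u(i,y)$ and $V_{sec}=\max_x\min_j u(x,j)$.

*Definition 1.* A *rate* is a function $T:(0,\frac12]^2\to[1,\infty)$, nonincreasing in both arguments, such that $T(\eta/2,\zeta/2)\le D\,T(\eta,\zeta)$ for some integer $D\ge2$. For $X\subseteq\Delta$, an opponent is *$X$-consistent with rate $T$* if the following holds for all $x\in X$, all $\eta,\zeta$ and all $t\ge T(\eta,\zeta)$. When we play $x$ independently in every round, its average payoff over the first $t$ rounds is at least $\max_j v(x,j)-\eta$ with probability at least $1-\zeta$. For $X=\Delta$ we say *consistent*.

Every rate is bounded by a polynomial in $1/\eta$ and $1/\zeta$. The target class of [1] is obtained by letting $X$ be the pure actions and $T=C\min(\eta,\zeta)^{-p}$.

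Constants in $O(\cdot)$ may depend on $n$ and $T$. We put $\mathrm{tow}(0)=1$ and $\mathrm{tow}(h+1)=2^{\mathrm{tow}(h)}$, and $\log^*$ is the inverse function.

*Definition 2.* The *teacher value* of $X$ is
$$V(X)=\sup_{x\in X}\ \min_{j\in BR(x)}u(x,j),$$
and $V=V(\Delta)$ is the (pessimistic) mixed Stackelberg value. The *strict value* $V_\gamma$ is the largest $u(x,j)$ over pairs with $g(x,k)\ge\gamma$ for all $k\ne j$. It is $0$ if there is no such pair.

For the pure actions, $V(X)$ is the value $V_{teacher}$ of [1].

*Definition 3.* A game is *twin-free* if no action that is a best response to some $x$ has the same column in $v$ as another action. It is *$\gamma$-separated* if every $j$ with $\min_x g(x,j)\le\gamma$ satisfies $\max_i|v(i,j)-v(i,k)|\ge\gamma$ for all $k\neq j$.

Almost every game is twin-free, and a twin-free game is $\gamma$-separated for all small $\gamma$.

**PROPOSITION 1.** *Every game has a constant $c>0$ with the following property. For each $\lambda\in(0,1)$ there is an $x$ whose coordinates and nonzero gaps are all at least $c\lambda$, and for which $\min_{j\in BR(x)}u(x,j)\ge V-\lambda$. In a twin-free game we can also ensure $V_\gamma\ge V-\gamma/c$ for all $\gamma<c$.*

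PROOF. A small perturbation of $x$ can only shrink $BR(x)$. So $V$ is approached along a convergent sequence of fully mixed actions with a common best response set $J$. Let $\hat x$ be its first element and $\bar x$ its limit. Then $J\subseteq BR(\bar x)$ and $\min_{j\in J}u(\bar x,j)=V$. The point $x=(1-\lambda)\bar x+\lambda\hat x$ has $BR(x)=J$. It has the stated properties if $c$ is the smallest coordinate or nonzero gap of $\hat x$.

In a twin-free game, ties between best responses lie in finitely many proper affine subsets of $\Delta$. We may therefore take $|J|=1$, and then put $\lambda=\gamma/c$. □

### 3.1 A simultaneous criterion for teaching and following

*Definition 4.* Fix $\epsilon,\delta$, an integer $\tau$ and a target $W$. A strategy *secures* a number $U$ against an opponent if, with probability at least $1-\delta$, its average payoff is at least $U-\epsilon$ at all times $t\ge\tau$. A *simultaneous teaching-following strategy* secures

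- **(T)** $W$ against every consistent opponent with rate $T$;
- **(F)** $V_{BR}(y)$ against every stationary opponent $y$;
- **(S)** $V_{sec}$ against every opponent.

The algorithm of [1] does not satisfy (F). If a stationary opponent happens to accept its proposal, it keeps teaching, even when another action would pay more.

## 4. IMPLEMENTATION

We describe the teacher, then the follower, and then their combination. We end with specific games that give the lower bounds. Throughout, $\epsilon,\gamma,\delta\in(0,\frac12]$. All concentration bounds use the Azuma–Hoeffding inequality: a martingale starting at $0$, whose increments have conditional range at most $1$, exceeds $z$ within $t$ steps with probability at most $e^{-2z^2/t}$.

### 4.1 Teaching strategy

Fix a *precision* $\beta\le\min(\epsilon,1/n)$ and put $\eta=\beta^2/(16D)$. Define $t_0=0$ and
$$\zeta_k=2^{-k-4}\,\delta\,(\beta/n^2)^{t_{k-1}},\qquad t_k=\left\lceil\max\{T(\eta,\zeta_k),\ \eta^{-3}\ln(1/\zeta_k)\}\right\rceil .$$
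Note that $t_k\ge2t_{k-1}$. By round $t_k$, a consistent opponent has forgiven whatever we did up to round $t_{k-1}$.

**PROPOSITION 2.** *Suppose that we play arbitrarily for $t_{k-1}$ rounds, and then forever play a mixed action $x$ that is determined by the history of those rounds and has all coordinates at least $\beta$. Against a consistent opponent with rate $T$, except with probability $2^{-k-2}\delta$,*
$$\sum_{s=1}^{t}g(x,b_s)\le\beta^2t/8\quad\text{for all }t\ge t_k.\tag{1}$$
*For $k=1$ the same holds for any $x\in X$ and any $X$-consistent opponent with rate $T$.*

PROOF. Fix $x$, and let $P_x$ be the law of play when we use $x$ from round 1. Put $N_i=D^it_k$ for $i\ge0$. Then $N_i\ge T(\eta,2^{-i}\zeta_k)$. So at time $N_i$ the opponent's average payoff falls more than $\eta$ short of its optimum with probability at most $2^{-i}\zeta_k$. Also, $\sum_{s\le N_i}(v(a_s,b_s)-v(x,b_s))$ exceeds $\eta N_i$ with probability at most $e^{-2\eta^2N_i}\le2^{-i}\zeta_k$.

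If none of these events occurs, the total gap up to each $N_i$ is at most $2\eta N_i$. Gaps are nonnegative, so for $N_i\le t<N_{i+1}$ it is at most $2\eta Dt=\beta^2t/8$. Hence the event $F_x$ that (1) fails has $P_x(F_x)\le4\zeta_k$. This settles $k=1$.

Now let $P$ be the actual law. Let $h$ be a history of length $s=t_{k-1}$, and let $x=x(h)$. The opponent's moves contribute the same factors to $P(h)$ and to $P_x(h)$. Each of our moves contributes at most $1$ to the first and at least $\beta$ to the second. After $h$ the two laws agree. Thus
$$P(h\cap F_x)\le\beta^{-s}P_x(F_x)\le4\beta^{-s}\zeta_k.$$
Summing over the $n^{2s}$ histories gives the claim. □

This lets us put questions to the opponent. We next decide which ones to ask.

*Definition 5.* An *interview* of length $Q$ is a deterministic procedure that adaptively asks $Q$ questions. A question is a mixed action with all coordinates at least $\beta$, and an answer is an action of the opponent. The interview then gives up or makes a *proposal* $(x,J)$, where $J$ is a nonempty set of responses. The *worth* of the proposal is $w=\min_{j\in J}u(x,j)$. The nonzero coordinates of $x$ must be at least $\beta$. If $Q\ge1$, we also require that $x$ is fully mixed and $|J|=1$.

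An answer is *honest* if its gap at the question is at most $\beta$. The interview is

- *sound for $W$* if honest answers always lead to a proposal with $w\ge W-\epsilon/4$ and $g(x,k)\ge\beta$ for all $k\notin J$;
- *attentive* if, whenever it proposes $(x,\{j\})$ after receiving only the answer $j$, it has $w\ge\max_i u(i,j)-\epsilon/4$.

An interview that finishes early is padded with uniform questions.

**PROPOSITION 3.** *Put $r=\min(\epsilon,\gamma)/4$, $\omega=r\gamma/(4n)$ and $\beta=\omega/(21n^3)$. There is an interview of length $O(\log(1/\beta))$ that does not use $v$, and one of length $1$ that does. Both are attentive. Both are sound for $V_\gamma$ in every $\gamma$-separated game with $V_\gamma>0$.*

PROOF. For an $n\times n$ matrix $M$, let $P_j(M)\subseteq\Delta$ be the polytope on which $j$ is a best response under $M$. Call $M$ a *model* if $g(x,j)\le\omega$ for all $j$ and all $x\in P_j(M)$.

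To *ask about* $z\in\Delta$ means to ask the question $(1-n\beta)z+\beta\mathbf 1$. This changes each gap by at most $2n\beta$. So an honest answer $k$ satisfies $g(z,k)\le\beta':=3n\beta$.

*From a model to a proposal.* Consider the pairs $(z,j)$ with $(1-r)z+r\Delta\subseteq P_j(M)$, and put $x=(1-r)z+(r/n)\mathbf 1$. Propose $(x,\{j\})$ for a pair that maximizes $u(x,j)$. Give up if there is no pair.

Suppose that $M$ is a model and that $(z,j)$ attains $V_\gamma$. On $(1-r)z+r\Delta$, every $k\neq j$ has gap at least $\gamma-2r>\omega$. This set therefore avoids every other $P_k(M)$ and lies in $P_j(M)$. Hence there is a proposal, and
$$w\ge V_\gamma-r.\tag{2}$$

Now suppose also that the game is $\gamma$-separated, and let $(z,j)$ be the chosen pair. Fix $k\ne j$. Put $f=v(\cdot,j)-v(\cdot,k)$, $y_i=(1-r)z+re_i$ and $F=\max_i|f(y_i)|$. Since $z=\sum_iz_iy_i$, we have $|f(z)|\le F$, and so
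$$r|f(e_i)|=|f(y_i)-(1-r)f(z)|\le2F.$$
Separation applies to $j$, because $g(y_i,j)\le\omega\le\gamma$. It gives $F\ge r\gamma/2=2n\omega$. Every $f(y_i)$ is at least $-\omega$, so one of them is at least $2n\omega$. Their average is $f(x)$. Therefore $g(x,k)\ge f(x)\ge\omega\ge\beta$. For soundness it remains to find a model.

*Known payoffs.* Let $M_j$ have ones in column $j$ and zeros elsewhere. If some $j$ has gap at most $\omega$ at every pure action, then $M_j$ is a model by convexity. We use it and ignore the answer. The proposal has $J=\{j\}$ and $w\ge\max_iu(i,j)-r$.

Otherwise use $M=v$ and compute the proposal $(x,\{j\})$, if there is one. Ask about a pure action $i$ with $g(i,j)>\omega$, and give up if the answer is $j$. That answer is not honest, so the interview is sound. It is attentive because it never proposes $j$ after the answer $j$.

*Hidden payoffs.* Put $d=n^2$, so that $\omega=7d\beta'$. We use the following shallow-cut bound [14, Ch. 3]. Let $E\subset\mathbb R^d$ be an ellipsoid with centre $M$, let $\phi$ be linear, and let $h=\max_{M'\in E}\phi(M'-M)>0$. Then
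$$\{M'\in E:\phi(M'-M)\le h/(2d)\}$$
lies in an ellipsoid of volume at most $e^{-1/(8d+8)}\operatorname{vol}E$. (For the unit ball, this ellipsoid has one semi-axis $1-\frac1{2d+2}$, and the others are $(1+\frac3{4d^2-4})^{1/2}$.)

Start with the ball $E$ of radius $2\sqrt d$ about $0$. It contains the cube $K$ of matrices within $\beta'$ of $v$ in every entry. Let $M$ be the current centre. For every $j$ and every vertex $z$ of $P_j(M)$, ask about $z$. The number of these questions is bounded in terms of $n$. For the answer $k$, put $\phi(M')=M'(z,j)-M'(z,k)$. If one of these functionals has $h>6d\beta'$, make the shallow cut and repeat. Otherwise stop and use $M$. Give up if the number of cuts exceeds $8d(d+1)\ln(2\sqrt d/\beta')$.

Suppose the answers are honest. Then $\phi(M)\ge0$ and $\phi(v)\le\beta'$, so $\phi(M'-M)\le3\beta'$ on $K$. Every cut therefore keeps $K$. The initial volume is at most $(4\sqrt d)^d$, and $K$ has volume $(2\beta')^d$, so the limit on cuts is not exceeded. When we stop, $v\in E$ gives $\phi(v)\ge\phi(M)-h\ge-6d\beta'$. Hence
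$$g(z,j)=g(z,k)-\phi(v)\le\omega$$
at every vertex $z$ of every $P_j(M)$. By convexity, $M$ is a model.

Finally, suppose that all answers are $j$. They are honest for the game in which $v=M_j$, whose strict value is $\max_iu(i,j)$. The interview never reads $v$, so (2) for that game shows that it is attentive. □

With known payoffs there is also an interview of length $0$ in every game. Let $X$ be the pure actions or $\Delta$, and propose $(x,BR(x))$ for an $x\in X$ of worth at least $V(X)-\epsilon/4$. Let $\beta$ be the minimum of $\epsilon$, $1/n$, and the nonzero coordinates and gaps of both players' proposals. This interview is sound for $V(X)$. We can ensure $\beta=\Omega(\epsilon)$, with a constant that depends on the game. For the pure actions this is immediate, and for $\Delta$ it is Proposition 1.

### 4.2 Following strategy

The strategy FOLLOW runs in epochs $k=1,2,\dots$.

Epoch $k$ begins with $n^2k$ announcement rounds. In them we use our first two actions to spell out the first $k$ binary digits of each entry of $u$. We read the opponent's actions in the same way, treating any other action as the digit $0$. A rule common to both players selects an equilibrium $(x,y)$ of the announced game. With known payoffs we omit the announcements and always select the same equilibrium of the true game.

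We then play $x$ for $k^3$ rounds. If, for some $i$, the sum of $u(i,b_s)-u(x,b_s)$ over these rounds ever exceeds $2k^2$, we use Hedge for the rest of the epoch. Tuned to horizon $L$, Hedge has regret at most $\sqrt{L\ln n}$ at all times up to $L$, measured with its mixed actions [17].

**PROPOSITION 4.** *Against every sequence of actions, the mixed actions $x_s$ of FOLLOW satisfy*
$$\max_i\sum_{s\le t}\big(u(i,b_s)-u(x_s,b_s)\big)=O(t^{3/4}).$$
*If two copies start in the same round, then almost surely, in all late epochs $k$, they play a $2^{-k}$-Nash equilibrium in every round after the announcements. With known payoffs they eventually play one exact equilibrium forever.*

PROOF. The regret in any initial part of epoch $k$ is at most $n^2k+2k^2+1+\sqrt{k^3\ln n}$. The first $t$ rounds meet $O(t^{1/4})$ epochs, which gives the bound.

In self-play the announced payoffs are below the true ones by at most $2^{-k}$. So $(x,y)$ is a $2^{-k}$-Nash equilibrium. Until someone switches, each of the $2n$ monitored sums has total drift at most $k^32^{-k}\le k^2$, and its increments lie in $[-1,1]$. A switch in epoch $k$ thus has probability at most $2ne^{-k/2}$. The Borel–Cantelli lemma finishes the proof. □

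### 4.3 Algorithm

Put $t^*=t_{Q+1}$ and $t^\circ=(n+1)t^*$. All counts in the algorithm start from round 1.

**Algorithm 1** Simultaneous teaching-following strategy

**Require:** $\epsilon$, $\delta$, $T$, and an interview of length $Q$ and precision $\beta$

1. For $k=1,\dots,Q$, play question $k$ until round $t_k$. Take the opponent's most frequent action so far as the answer.
2. Play the proposed $x$ until round $t^*$. Play uniformly if there is no proposal.
3. Test whether there is a proposal with $w>V_{sec}$, the opponent has played outside $J$ at most $\beta t^*/8$ times, and we have played each action in the support of $x$ more than $\beta t^*/8$ times.
4. If the test passes, play $x$ until the first $t\ge t^\circ$ at which the opponent has played outside $J$ more than $\beta t/8$ times.
5. If it fails, play each of our $n$ actions for $t^*$ rounds.
6. Play FOLLOW forever.

The check on our own play and line 5 serve to synchronize two copies. Self-play means that both players run the same version with the same $\epsilon,\gamma,\delta,T$.

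**PROPOSITION 5 (main result).** *Algorithm 1 has the following guarantees.*

*(a) With hidden payoffs, it satisfies (F) and (S) in every game, and (T) with $W=V_\gamma$ in every $\gamma$-separated game, where*
$$\tau\le\mathrm{tow}\Big(O\big(\log\tfrac1{\epsilon\gamma}+\log^*\tfrac1\delta\big)\Big).$$

*(b) With known payoffs, it does the same with $\tau\le\exp\big((\epsilon\gamma\delta)^{-O(1)}\big)$.*

*(c) With known payoffs, let $X$ be the pure actions or $\Delta$. In every game it satisfies (S), secures $V(X)$ against $X$-consistent opponents with rate $T$, and secures $\min\{V(X),V_{BR}(y)\}$ against stationary $y$. For a fixed game, $\tau$ is polynomial in $1/\epsilon$ and $1/\delta$.*

*In self-play, the following holds almost surely in every game. In (b) and (c), the players eventually play one stage Nash equilibrium forever. In (a), their mixed actions converge to the set of stage Nash equilibria, outside a fixed set that contains $O(\sqrt t)$ of the first $t$ rounds.*

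By Proposition 1, the choice $\gamma=\epsilon^2$ gives a teaching payoff of at least $V-2\epsilon$ in every twin-free game, once $\epsilon$ is small enough for that game.

PROOF. Use the interviews of Proposition 3 for (a) and (b), and the interview of length $0$ for (c). Put $\tau=\lceil Ct^*/\epsilon\rceil$, where $C$ is large in terms of $n$.

*Concentration.* Let $x_s$ be our mixed action in round $s$. Consider the martingale $\sum_s(u(a_s,b_s)-u(x_s,b_s))$. Consider also the $2n$ action counts of the players, each minus the sum of its conditional probabilities. Each of these martingales leaves $[-\eta t,\eta t]$ at some $t\ge t_1$ with probability at most
$$\sum_{t\ge t_1}2e^{-2\eta^2t}\le2\eta^{-2}(\delta/32)^{2/\eta}\le\delta\eta.$$
As $\eta\le1/(32n^2)$, the total is at most $\delta/4$. We assume that none of them does.

*A payoff bound.* Fix $t\ge\tau$. Let $t'\ge t^\circ$ be the number of rounds up to $t$ that precede FOLLOW. Put $w'=w$ if the test passes, and $w'=1$ otherwise. Then
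$$\sum_{s\le t'}u(x_s,b_s)\ge w't'-\beta t/8-t^\circ.$$
This is trivial if $t'=t^\circ$. If $t'>t^\circ$, we have played $x$ in all rounds after $t_Q$, and the opponent has left $J$ at most $\beta t'/8+1$ times.

Now add Proposition 4. Since $t^*\ge\epsilon^{-3}$, the choice of $\tau$ gives $t^\circ+O(t^{3/4})\le\epsilon t/16$. Hence
$$\sum_{s\le t}u(a_s,b_s)\ \ge\ w't'+\max_i\sum_{t'<s\le t}u(i,b_s)-\epsilon t/4.\tag{3}$$

*Safety.* We have $w'\ge V_{sec}$, and the maximum in (3) is at least $(t-t')V_{sec}$. So the average payoff is at least $V_{sec}-\epsilon/4$.

*Teaching.* We may assume that the target $W$ is positive, so the interview is sound. Apply Proposition 2 to the $Q$ questions and to the proposal. Its bound holds for as long as we keep playing the mixed action concerned, and the failure probabilities sum to at most $\delta/4$.

The most frequent action has frequency at least $1/n$. By (1) its gap is at most $n\beta^2/8\le\beta$. So all answers are honest, and $w\ge W-\epsilon/4$. If $w\le V_{sec}$, the safety bound suffices.

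Otherwise, (1) and soundness show that the opponent has left $J$ at most $\beta t/8$ times at each $t\ge t^*$, as long as we play $x$. By round $t^*$ we have used each action in the support of $x$ at least $\beta t^*/2-\eta t^*>\beta t^*/8$ times. So the test passes and line 4 never ends. Now (3) gives an average of at least $W-\epsilon/2$.

*Following.* Against a stationary $y$, the maximum in (3) is at least $(t-t')V_{BR}(y)-2n\eta t$, and $2n\eta\le\epsilon/16$. This proves the claim in (c), where $w'\ge V(X)-\epsilon/4$.

For (a) and (b) it suffices to show $w'\ge V_{BR}(y)-\epsilon/2$. This is clear if the test fails. If it passes with $J=\{j\}$, then $y_j\ge1-\beta/8-\eta\ge1-\beta/4$. So $j$ had frequency above $1/2$ at every $t_k$, and every answer was $j$. By attentiveness,
$$w\ge\max_iu(i,j)-\epsilon/4\ge V_{BR}(y)-\epsilon/2.$$

*Self-play.* Both players have the same $\beta$ and $t^*$. There are three cases.

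1. Both tests fail. Then both players start FOLLOW after round $t^\circ$.
2. Exactly one test passes. For that player $w>V_{sec}$, so $J$ omits some action. The other player uses that action $t^*>\beta t^\circ/8$ times in line 5. Again both start FOLLOW after round $t^\circ$.
3. Both tests pass. Then the support of each player's proposal lies in the other player's set $J$. This is impossible if $Q\ge1$. If $Q=0$, the proposals are best responses to each other, and both players keep them forever.

In the first two cases Proposition 4 applies. Limits of $2^{-k}$-Nash equilibria are Nash equilibria, and the announcements occupy $O(\sqrt t)$ of the first $t$ rounds.

*Time.* Since $T$ is polynomially bounded and $k\le1+t_{k-1}$, there is an $L=(\beta\delta)^{-O(1)}$, with $L\ge4$, such that $t_k\le L^{1+t_{k-1}}$. Taking $Q=0$ and $Q=1$ gives (c) and (b). For $z\ge L$ we have $L^{1+z}\le2^{2^z}$. So $t^*\le\mathrm{tow}(2Q+2+\log^*L)$, which gives (a). □

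The same schedule is much shorter for learners that gain confidence quickly. If $T(\eta,\zeta)=C\eta^{-p}\ln(1/\zeta)$, then $t_k\le\beta^{-O(1)}(t_{k-1}+\ln(1/\delta))$. The time in (b) is then polynomial, and the time in (a) is $\exp(O(\log^2\frac1{\epsilon\gamma}))\ln\frac1\delta$.

### 4.4 Lower bounds

**Figure 1: The sharing game $G_\theta$, for $\frac14\le\theta\le\frac34$**

| | In | Out |
|---|---|---|
| Keep ($a=0$) | **1**, 0 | **0**, $\theta$ |
| Give ($a=1$) | **0**, 1 | **0**, $\theta$ |

**Figure 2: A game with twins (repeat the last row to make it square)**

| | $R_0$ | $R_1$ | Out |
|---|---|---|---|
| $a=0$ | **1**, 1 | **0**, 1 | **0**, 0 |
| $a=1$ | **0**, 1 | **1**, 1 | **0**, 0 |

The game $G_\theta$ has $V_{teacher}=0$ and $V=1-\theta$. For $\gamma\le\frac14$ it is $\gamma$-separated, with $V_\gamma=V-\gamma$. In both games we identify $x$ with the probability of $a=1$, and we write $\bar a_t$ for the average of $a_1,\dots,a_t$.

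Fix any $p>2$, and put
$$\alpha=1-2/p,\qquad\rho_s=s^{-1/p},\qquad H(s)=\lfloor e^{s^\alpha/2}\rfloor,\qquad\mu=\frac3{1-2^{-1/p}}.$$
Let $s_{k+1}=H(s_k)$, where the integer $s_1$ is so large that $H(s)\ge4s$ for all $s\ge s_1$, and
$$s_{k+1}\ge\mathrm{tow}(k),\qquad\sum_{k\ge1}2^{k-1}(\mu+4)\rho_{s_k}\le\tfrac1{16}.\tag{4}$$
This is possible because, for large $s_1$, the numbers $z_k=s_k^{\alpha/2}$ satisfy $z_{k+1}\ge2^{z_k}$.

*Definition 6.* A history of length $t$ is *plausible* if $|\bar a_t-\bar a_s|\le2\rho_s$ for all $s$ with $s\le t\le H(s)$. The *sceptic* in $G_\theta$ plays In in round $t+1$ exactly when $t\ge s_1$, the history is plausible, and $\bar a_t\ge\theta+\mu\rho_t$.

**PROPOSITION 6.** *Let $\ell\ge s_1$. Suppose that an opponent's next action has gap at most $(\mu+1)\rho_t$ at $x$ after every plausible history of length $t\ge\ell$ with $|\bar a_t-x|\le\rho_t$. Then against stationary $x$, at each $t\ge\ell^2$, its average payoff is at most $(2\mu+5)\rho_t$ below its optimum with probability at least $1-3/t$.*

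PROOF. If $H(s)\ge\sqrt t$, then $s^\alpha\ge\ln t$. So $|\bar a_s-x|>\rho_s$ has probability at most $2e^{-2s^\alpha}\le2/t^2$. Except with probability $2/t$, we thus have $|\bar a_s-x|\le\rho_s$ for all such $s\le t$. Every history of length between $\sqrt t$ and $t$ then meets the hypothesis. The total gap is at most
$$\sqrt t+1+(\mu+1)\sum_{s\le t}\rho_s\le(2\mu+4)t\rho_t.$$
The realized payoff falls short of $\sum_sv(x,b_s)$ by more than $t\rho_t$ with probability at most $e^{-2t^\alpha}\le1/t$. □

The sceptic meets the hypothesis for every $x$, with $\ell=s_1$. Hence all sceptics are consistent with the rate
$$T_p(\eta,\zeta)=C_p\min(\eta,\zeta)^{-p},$$
where $C_p\ge64$ is a large constant that depends only on $p$.

Suppose that round $t'+1$ is the last one up to $t$ in which the sceptic plays In. Then $\bar a_{t'}\ge\theta$. We only earn when we play Keep against In, so
$$\sum_{s\le t}u(a_s,b_s)\le(1-\theta)t'+1.\tag{5}$$

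**PROPOSITION 7 (the tower is necessary).** *Let $\epsilon\le1/64$, and take any strategy that does not depend on $\theta$. For every $t$ with*
$$1/\epsilon\le t\le\mathrm{tow}\big(\lfloor\log_2(1/\epsilon)\rfloor-5\big)$$
*there is a $\theta$ such that, against the sceptic in $G_\theta$, the average payoff at time $t$ reaches $V-\epsilon$ with probability at most $1/4$.*

PROOF. Fix our random choices in advance. The play is then a function of $\theta$. Along this play, put
$$I_k=\big[\bar a_{s_k}-(\mu+2)\rho_{s_k},\ \bar a_{s_k}+2\rho_{s_k}\big].$$
For $s_k\le s<s_{k+1}$, a plausible history of length $s$ has $|\bar a_s-\bar a_{s_k}|\le2\rho_{s_k}$. So if $\theta$ lies above $I_k$, the sceptic plays Out throughout rounds $s_k+1,\dots,s_{k+1}$. If $\theta$ lies below $I_k$, it plays In in those rounds exactly after the plausible histories. Unless $\theta\in I_k$, this whole period reveals at most one bit about $\theta$.

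The first $s_1$ rounds do not depend on $\theta$. By induction, the values of $\theta$ that avoid their own $I_1,\dots,I_{k-1}$ produce at most $2^{k-1}$ histories of length $s_k$, and hence at most $2^{k-1}$ intervals $I_k$. By (4), the values that fall in some $I_k$ have total measure at most $1/16$.

Take $k=\lfloor\log_2(1/\epsilon)\rfloor-5$, so that $t\le s_{k+1}$. The remaining values of $\theta$ produce at most $2^k$ histories of length $t$. Consider one of them, with average payoff $U$. Success requires $\theta\ge1-U-\epsilon$, while (5) requires $\theta\le1-U+1/t$. These bounds define an interval of length at most $2\epsilon$.

The successful values therefore have measure at most $1/16+2^{k+1}\epsilon\le1/8$. This is a quarter of the range of $\theta$. Averaging over our random choices proves the claim. □

The same construction shows what cannot be improved when the payoffs are known.

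**PROPOSITION 8.** *Let the payoffs be known, and take $T=T_p$, $W=V$ and $\epsilon\le1/8$.*

1. *In $G_{1/2}$, for $\delta\le1/s_1$, conditions (T) and (F) together force $\tau\ge\frac14\exp(\delta^{-\alpha}/2)$.*
2. *In the game of Figure 2, for $\delta<1/2$, no strategy satisfies (T) and (F) with a finite $\tau$.*
3. *Against the sceptic in $G_{1/2}$, the lower limit of our average payoff is strictly below $V$ on every play.*

PROOF. In both games $V=1/2$.

*Part 1.* Put $\ell=\lceil1/\delta\rceil$. A *sleeper* plays In until the first $s\ge\ell$ with $\bar a_s<1/2-2\rho_s$. It then wakes and acts as the sceptic. While it sleeps after time $\ell$, we have $\bar a_t\ge1/2-2\rho_t$, so it meets the hypothesis of Proposition 6.

Let the opponent be a sleeper with probability $2\delta$, and a sceptic otherwise. This opponent has rate $T_p$. Indeed, if $\min(\eta,\zeta)\ge4\delta$, the sleeper adds at most $\zeta/2$ to the failure probability. Otherwise $T_p(\eta,\zeta)\ge\ell^2$, and Proposition 6 covers both types.

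Put $\tau'=\max(\tau,\ell)$. Against the opponent that always plays In, (F) gives $\bar a_{\tau'}\le1/8<1/2-2\rho_{\tau'}$ with probability at least $1-\delta$. A sleeper behaves like that opponent until it wakes. With at least this probability it therefore wakes at some $s\in[\ell,\tau']$. Every plausible history of length $t\in[s,H(s)]$ then has $\bar a_t<1/2$, so we earn nothing in rounds $s+1,\dots,H(s)$.

If $4\tau'\le H(\ell)$, our average at time $H(\ell)$ is at most $1/4$ with probability at least $2\delta(1-\delta)>\delta$. This contradicts (T). Hence $4\tau'>H(\ell)\ge4\ell$, so $\tau=\tau'$ and the bound follows.

*Part 2.* Take a large $s\ge\tau$. Let the opponent play $R_0$ for $s$ rounds. Afterwards it plays $R_1$ after plausible histories and Out after the others. By Proposition 6 it has rate $T_p$, whatever $s$ is.

Condition (F) against the constant action $R_0$ gives $\bar a_s\le1/8$ with probability at least $1-\delta>\delta$. In that event, up to time $t=H(s)$, the opponent plays $R_1$ only while our frequency of $a=1$ is at most $1/8+2\rho_s$. Our total payoff is then at most $s+(1/8+2\rho_s)t+1$. For large $s$ this is below $3t/8$, which contradicts (T).

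*Part 3.* Suppose that the lower limit is at least $1/2$. By (5), for every large $t$ there is a $q\in[t/2,t]$ such that the sceptic plays In in round $q+1$. Choose such times $q_1,q_2,\dots$ with $2q_i\le q_{i+1}\le4q_i\le H(q_i)$. Plausibility gives $\bar a_{q_{i+1}}\ge\bar a_{q_i}-2\rho_{q_i}$. Hence, for all $i$,
$$\bar a_{q_i}\ge\tfrac12+\mu\rho_{q_1}-\frac{2\rho_{q_1}}{1-2^{-1/p}}\ge\tfrac12+\rho_{q_1}.$$
Our average payoff at each $q_i$ is then at most $1/2-\rho_{q_1}$, a contradiction. □

## 5. GENERAL DISCUSSION

For a fixed game size and the rates $T_p$ with $p>2$, the worst-case times compare as follows. The last two rows concern twin-free games.

| Guarantee | Payoffs | Sufficient | Necessary |
|---|---|---|---|
| Sequential | known | polynomial | |
| Simultaneous, fixed small $\epsilon$ | known | $\exp(\delta^{-O(1)})$ | $\exp(\delta^{-\Omega(1)})$ |
| Simultaneous, fixed $\delta$ | hidden | $\mathrm{tow}(O(\log\frac1\epsilon))$ | $\mathrm{tow}(\log_2\frac1\epsilon-O(1))$ |

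For the pure actions, Proposition 5(c) has the same opponents and teacher value as [1], and it also runs in polynomial time. It removes the restriction on games and adds safety. Its self-play outcome is a stage equilibrium, which in some games pays less than the repeated-game outcome reached in [1].

Two restrictions in our simultaneous guarantee cannot be dropped. By Proposition 8(2), it does not extend to all games with twins. By Proposition 8(3), no strategy attains $V$ exactly against all consistent opponents with rate $T_p$, so the error has to be fixed in advance.

Our bounds count rounds. We make no claim about computation time, and FOLLOW computes Nash equilibria.

## 6. FUTURE RESEARCH

We have determined the height of the tower up to a factor that depends on the number of actions. The right dependence on $n$ remains open. For rates that are logarithmic in $1/\zeta$, our bound with hidden payoffs is quasi-polynomial, and we do not know whether it can be made polynomial. Finally, Proposition 8(2) only excludes a uniform time bound in games with twins. A purely asymptotic guarantee may still be possible there.
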